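\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eQ}{\varepsilon_{\mathcal{Q}}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\iso}{\operatorname{iso}}
\newcommand{\Agg}{\mathsf{A}}

\title{Minimax-Optimal Offline Policy Optimization\\ with Only Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
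We consider offline reinforcement learning when the value class is realizable and nothing more: it need not be Bellman complete, and no model of the density ratio is given. Zhou (2023) stated an $n^{-1/2}$ regret bound for this setting, but that statement fails for a two-armed bandit. The tournament of Xie and Jiang (2021) has a valid guarantee, with rate $n^{-1/4}$, when the data cover every policy. We give a bi-level algorithm whose lower level tests Bellman errors on level sets built from pairs of candidate value functions. Its regret bound holds for every data distribution and every comparator policy. The bound consists of an on-support term of order $n^{-1/2}$ and an off-support term, both measured through an aggregated visitation of the comparator. If the comparator alone has pushforward concentrability $C$, then $\widetilde O(C/((1-\gamma)\epsilon^2))$ samples give normalized regret $\epsilon$. Under the assumptions of Xie and Jiang, where only the optimal value function is realizable, we reduce the sample complexity from $\widetilde O(C^2/((1-\gamma)^8\epsilon^4))$ to $\widetilde O(C/((1-\gamma)^3\epsilon^2))$. We prove that both rates are minimax optimal up to logarithmic factors.
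\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy must be chosen from logged transitions, with no chance to try it first. Guarantees for this task rest on two kinds of assumptions: how well the data cover the policies of interest, and how expressive the function classes are. One would like to need coverage of a single comparator policy, and a class that merely contains the true value functions.

Most results need more. Pessimistic methods handle partial coverage, but assume Bellman completeness \cite{xie2021bellman} or a second class containing a density ratio \cite{jiang2020,zhan2022,chen2022,zhu2023}. With value realizability alone, ordinary concentrability does not suffice \cite{foster2022}, and the hardness of policy evaluation is governed by concentrability in an aggregated model \cite{jia2024}. The main positive result for policy optimization with a general class is the tournament BVFT of Xie and Jiang \cite{xie2021batch}. It requires a pushforward concentrability condition for all policies, and its regret decays as $n^{-1/4}$.

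Zhou \cite{zhou2023} proposed a bi-level pessimistic algorithm. Theorem~4.1 of that paper asserts that, under realizability alone, the regret is $O(n^{-1/2})$ plus a term carried by the state-action pairs of zero data probability. No algorithm has this guarantee. Take $\gamma=0$, one state, and two actions with rewards $r(a_1)=1/2$ and $r(a_2)\in\{0,1\}$. Let the value class consist of these two reward functions, and let the data pick $a_2$ with probability $1/(2n)$. The data have full support, so the asserted bound is $O(n^{-1/2})$. But $a_2$ goes unobserved with probability at least $1/2$, so on one of the two instances the regret is at least $1/4$ with probability at least $1/4$. The proof in \cite{zhou2023} bounds the $L_2$ norm of a Bellman residual by its weighted averages over a fixed weight class. That step needs the class to contain a multiple of the residual.

\textbf{Our contribution.} We prove a regret bound of the form sought in \cite{zhou2023}, under realizability and for arbitrary data (Theorem~\ref{thm:main}). The comparator's visitation is replaced by an aggregated visitation, and the fixed weight class by threshold weights generated from the value class. The main step (Lemma~\ref{lem:witness}) shows that the error of any candidate value function is detected by an aggregated density ratio that is \emph{monotone} in that error. Such a ratio is a mixture of thresholds, and thresholds have negligible statistical cost. This removes the trade-off between resolution and variance behind the $n^{-1/4}$ rate of BVFT. A concave correction to the thresholded function then gives the optimal dependence on the horizon. Table~\ref{tab} lists the consequences. Our lower bounds also show that, under the same coverage, realizing only $q^\star$ costs a factor $(1-\gamma)^{-2}$ more samples than realizing every $q^\pi$. Further related work is discussed in Appendix~\ref{app:related}.

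\begin{table}[ht]
\centering\small
\caption{Samples sufficient for regret $\epsilon$ when values lie in $[0,1]$, with $H=1/(1-\gamma)$. Logarithmic factors, including log-cardinalities, are omitted. The first two new bounds are tight by Theorem~\ref{thm:lower}.}
\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Realizable & Coverage & Earlier & This paper\\
\midrule
all $q^\pi$ & pushforward, comparator only & none known to us & $CH/\epsilon^2$ (Cor.~\ref{cor:push})\\
$q^\star$ & pushforward, all policies & $C^2H^8/\epsilon^4$ \cite{xie2021batch} & $CH^3/\epsilon^2$ (Thm.~\ref{thm:star})\\
all $q^\pi$, one density ratio & $d_\pi\le C\mu$, comparator only & $CH^2/\epsilon^2$ \cite{zhu2023} & $CH/\epsilon^2$ (Cor.~\ref{cor:weight})\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Notations}

\textbf{Markov decision process.} The MDP has a measurable state space $\mathcal S$, a finite action set $\cA$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, a reward function $r\ge0$, and a known initial distribution $d_0$. Policies are stationary. All action-value functions $q^\pi$, and hence $r$, take values in $[0,\bar V]$. \emph{We work in units of $\bar V$, so $\bar V=1$ throughout.}

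Write $x=(s,a)\in\cX=\mathcal S\times\cA$ and $q(s,\pi)=\sum_a\pi(a|s)q(s,a)$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$, and let $f\nu$ be the measure with density $f$ with respect to $\nu$. Let $P^\pi$ be the transition kernel on $\cX$ under $\pi$, and let $\nu_\pi=d_0\times\pi$. The return is $J(\pi)=\nu_\pi(q^\pi)$, and the discounted visitation solves $d_\pi=(1-\gamma)\nu_\pi+\gamma d_\pi P^\pi$. The Bellman residual $\Delta_{q,\pi}=r+\gamma P^\pi q-q$ satisfies
\begin{equation}\label{eq:eval}
(1-\gamma)\big(J(\pi)-\nu_\pi(q)\big)=d_\pi(\Delta_{q,\pi}).
\end{equation}

\textbf{Offline RL under function approximation.} We observe $n\ge2$ independent transitions $z_i=(x_i,r_i,s_i')$, where $x_i$ is drawn from an unknown distribution $\mu$. Let $\PP$ and $\PP_n$ denote population and empirical means, and $\|\cdot\|$ and $\|\cdot\|_n$ the corresponding $L_2$ norms. The temporal-difference error $e_{q,\pi}(z)=r+\gamma q(s',\pi)-q(x)$ has conditional mean $\Delta_{q,\pi}(x)$, and $|e_{q,\pi}|\le2$.

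We are given a policy class $\Pi$ and a class $\cQ$ of functions $\cX\to[0,1]$. The user may also supply a class $\Omega$ of weights $\cX\to[0,1]$ that contains the constant $1$. It need not approximate anything, and $\Omega=\{1\}$ is the main case. For finite classes, put $\Vol=|\cQ||\Pi||\Omega|$. For classes whose pseudo-dimensions sum to $D$, with policies viewed as functions on $\cX$, put $\Vol=(3n|\cA|)^{2D}$. Given $\delta\in(0,1)$, let
\[
\ell=\frac{\log(n\Vol/\delta)}{n}.
\]
The symbol $\lesssim$ hides absolute constants only. Suprema are assumed to be measurable.

\textbf{Exploration and coverage.} We measure coverage in a chain that, at each step, remembers only the cell of a partition and redraws the state-action pair from the data within that cell. For $\omega=1$ this is a discounted form of the aggregated model of \cite{xie2021batch,jia2024}.

\begin{definition}[Aggregated visitation]\label{def:agg}
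Fix a policy $\pi$, a weight $\omega\in\Omega$, and a probability measure $\nu$ on $\cX$. Unless stated otherwise, $\nu=\nu_\pi$. Put $\beta=\omega\mu$. For a finite measurable partition $\phi$ of $\cX$ and a measure $\zeta$, let
\[
\Agg_\phi\zeta=\sum_{B\in\phi:\ \beta(B)>0}\frac{\zeta(B)}{\beta(B)}\,\beta|_B+\sum_{B\in\phi:\ \beta(B)=0}\zeta|_B .
\]
The aggregated visitation $d_\phi$ is the probability measure that solves
\begin{equation}\label{eq:agg}
d_\phi=\Agg_\phi\big[(1-\gamma)\nu+\gamma d_\phi P^\pi\big].
\end{equation}
Its ratio $h_\phi$ equals $d_\phi(B)/\beta(B)$ on each cell $B$ with $\beta(B)>0$, and $+\infty$ on the other cells.
\end{definition}

Since $\Agg_\phi$ is a Markov operator, the right side of \eqref{eq:agg} is a $\gamma$-contraction in total variation. Thus $d_\phi$ exists and is unique.

\section{Bi-Level Policy Optimization with Threshold Weights}

We build the algorithm in three steps.

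\textbf{Step 1: weights from the value class.} Let
\[
F(u)=u(3-u),\qquad [q]=\lceil nq\rceil/n,\qquad \mathsf K=\{0\}\cup\{2^{-j}:j=0,\dots,\lfloor\log_2n\rfloor\}.
\]
For $q,q'\in\cQ$, $\sigma\in\{\pm1\}$ and $\kappa\in\mathsf K$, define a \emph{score} $S$ and its threshold weights $\tau$ by
\begin{equation}\label{eq:score}
S=\sigma([q']-[q])-\kappa F([q]),\qquad
\tau=\omega\cdot\big(\sigma+\kappa F'(q)\big)\cdot\one\{S>t\}\quad(\omega\in\Omega,\ t\in\mathbb R).
\end{equation}
Let $\Omega_q$ collect these weights over all $q',\sigma,\kappa,\omega,t$. Let $\Phi$ be the family of partitions obtained by cutting the range of a single score into finitely many intervals.

The basic case is $\kappa=0$, $\sigma=1$ and $q'=q^\pi$, where $S$ is the rounded error $q^\pi-q$. The terms with $\kappa>0$ serve only to sharpen the horizon dependence. The next lemma explains why thresholds are enough.

\begin{lemma}[Monotone witness]\label{lem:witness}
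For every score $S$ and every $(\pi,\omega,\nu)$, there is $\phi\in\Phi$ such that $h_\phi$ is a nondecreasing function of $S$ and
\[
(1-\gamma)\,\nu(S)\le d_\phi(S-\gamma P^\pi S).
\]
\end{lemma}

The cells of $\phi$ may be wide, yet the inequality has no error term for their width. It takes the place of \eqref{eq:eval}, whose weight $d_\pi/\mu$ is not available to the learner.

\textbf{Step 2: uncertainty quantification.} Given a tolerance $\eQ\ge0$, let $\cQ_n(\pi)$ be the set of $q\in\cQ$ such that
\begin{equation}\label{eq:conf}
\big|\PP_n[\tau e_{q,\pi}]\big|\le c_0\Big\{\|\tau e_{q,\pi}\|_n\sqrt\ell+\ell+\sqrt{\eQ}\big(\|\tau\|_n+\sqrt\ell\big)\Big\}\quad\text{for all }\tau\in\Omega_q .
\end{equation}

\begin{lemma}[Confidence set]\label{lem:conf}
Fix a sufficiently large absolute constant $c_0$. There is an event $\cE$ of probability at least $1-\delta$ on which the following hold for all $\eQ\ge0$, $\pi\in\Pi$ and $q\in\cQ$.
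\begin{enumerate}
\item[(a)] If $\|\Delta_{q,\pi}\|^2\le\eQ$, then $q\in\cQ_n(\pi)$.
\item[(b)] If $q\in\cQ_n(\pi)$ and $\tau\in\Omega_q$, then
$|\mu(\tau\Delta_{q,\pi})|\lesssim\|\tau e_{q,\pi}\|\sqrt\ell+\ell+\sqrt{\eQ}\,(\|\tau\|+\sqrt\ell)$.
\end{enumerate}
\end{lemma}

\textbf{Step 3: policy optimization.} As in \cite{xie2021bellman,zhou2023}, we maximize a pessimistic value:
\begin{equation}\label{eq:alg}
\text{(Upper Level)}\quad\widehat\pi\in\operatorname*{arg\,max}_{\pi\in\Pi}\underline J(\pi),
\qquad
\text{(Lower Level)}\quad\underline J(\pi)=\inf_{q\in\cQ_n(\pi)}\nu_\pi(q).
\end{equation}
A maximizer up to error $1/n$ suffices, and we set $\underline J(\pi)=0$ if $\cQ_n(\pi)$ is empty. The algorithm uses no coverage coefficient. For a given score, all thresholds in \eqref{eq:conf} can be checked by sorting the data and taking partial sums.

\section{Information-Theoretic Results}

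Our only assumption on expressiveness is the following.

\begin{assump}[Realizability]\label{ass:real}
For each $\pi\in\Pi$ there is $\widetilde q^\pi\in\cQ$ with $\zeta(\Delta_{\widetilde q^\pi,\pi}^2)\le\eQ$ for both $\zeta=\mu$ and $\zeta=d_\pi$.
\end{assump}

It holds with $\eQ=0$ if $q^\pi\in\cQ$ for all $\pi\in\Pi$. The approximate version in \cite[Assumption~1]{zhou2023} implies it whenever $\mu$ is the visitation of a policy in $\Pi$.

For a level $M\ge1$, define the covered part of $d_\phi$ and a measure of its size:
\begin{equation}\label{eq:rho}
\rho_\phi=\min\{h_\phi,M\}\,\omega\mu\le d_\phi,\qquad
\Lambda=\sup_{\phi\in\Phi}\int_0^M\big\|\omega\one\{h_\phi>u\}\big\|\,du .
\end{equation}
By the Cauchy--Schwarz inequality and $\omega^2\le\omega$, we always have $\Lambda\le\sqrt M$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:real}, with probability at least $1-\delta$, the output of \eqref{eq:alg} satisfies, simultaneously for all $\pi\in\Pi$, $\omega\in\Omega$ and $M\ge1$,
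\begin{align*}
J(\pi)-J(\widehat\pi)\lesssim\frac1{1-\gamma}\Big(
&\underbrace{\min\big\{\Lambda,\sqrt{(1-\gamma)M}\big\}\sqrt\ell+M\ell}_{\epsilon_{\rm on}}
+\underbrace{\sqrt{M\eQ}}_{\epsilon_{\rm mis}}\\
&+\underbrace{\sup_{\phi\in\Phi}\ \sup_{q\in\cQ_n(\pi)}(d_\phi-\rho_\phi)\big(|\Delta_{q,\pi}|\big)}_{\epsilon_{\rm off}}\Big).
\end{align*}
Here $d_\phi$, $\rho_\phi$ and $\Lambda$ are formed from $(\pi,\omega,M)$.
\end{theorem}

\textbf{On-support error.} The first branch of the minimum depends on an $L_2$-type size of the ratio. The second depends on the level $M$ and gains a factor $\sqrt{1-\gamma}$. Neither $M$ nor $\omega$ is an input, so the bound holds for the best choice of both.

\textbf{Off-support error.} The term $\epsilon_{\rm off}$ is at most twice the largest uncovered mass $(d_\phi-\rho_\phi)(\cX)$. It is smaller when the surviving functions extrapolate well. It charges all mass above level $M$, and not only mass where $\mu$ vanishes; the bandit in the introduction shows that such a charge is needed. Also, $d_\phi$ cannot be replaced by $d_\pi$, by the lower bound of \cite{foster2022}.

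In the three corollaries below, Assumption~\ref{ass:real} holds with $\eQ=0$, the comparator $\pi$ is in $\Pi$, and the conclusions hold on the event of Theorem~\ref{thm:main}.

\begin{corollary}[Regret against covered policies]\label{cor:agg}
For $\omega=1$, let $\bar C_\infty=\sup_{\phi\in\Phi}\|d_\phi/\mu\|_{L_\infty(\mu)}$ and $\bar C_2=\sup_{\phi\in\Phi}\|d_\phi/\mu\|$, where the norms are infinite unless $d_\phi\ll\mu$. Then
\[
J(\pi)-J(\widehat\pi)\lesssim\min\bigg\{\sqrt{\frac{\bar C_\infty\,\ell}{1-\gamma}},\ \frac{\bar C_2\sqrt{\ell\log n}}{1-\gamma}\bigg\}.
\]
\end{corollary}

There is a sufficient condition that involves neither partitions nor $\cQ$.

\begin{definition}[Pushforward coverage]\label{def:push}
A policy $\pi$ is $C$-pushforward covered if $\nu_\pi\le C\mu$ and $P^\pi(\cdot|x)\le C\mu$ for $\mu$-almost every $x$.
\end{definition}

Xie and Jiang \cite[Assumption~1]{xie2021batch} require $\mu(a|s)\ge1/C_{\cA}$, $P(s'|s,a)\le C_{\mathcal S}\mu(s')$ and $d_0(s)\le C_{\mathcal S}\mu(s)$ everywhere. This makes \emph{every} policy pushforward covered with $C=C_{\mathcal S}C_{\cA}$. For a single policy, Definition~\ref{def:push} allows the data to omit the actions that the policy does not take.

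\begin{corollary}[Sample complexity]\label{cor:push}
If $\pi$ is $C$-pushforward covered, then for every $n\ge2$,
\[
J(\pi)-J(\widehat\pi)\lesssim\sqrt{\frac{C\log(n\Vol/\delta)}{(1-\gamma)\,n}} .
\]
Hence $n=\widetilde O\big(C\log(\Vol/\delta)/((1-\gamma)\epsilon^2)\big)$ samples give regret at most $\epsilon$.
\end{corollary}

A correct weight class is not needed, but the algorithm benefits from one.

\begin{corollary}[Correct weights and baseline improvement]\label{cor:weight}
If $d_\pi=M\omega\mu$ for some $\omega\in\Omega$ and $M\ge1$, then
\[
J(\pi)-J(\widehat\pi)\lesssim\min\bigg\{\frac{\|d_\pi/\mu\|\sqrt\ell+M\ell}{1-\gamma},\ \sqrt{\frac{M\ell}{1-\gamma}}\bigg\}.
\]
In particular, if $\mu=d_{\pi_b}$ with $\pi_b\in\Pi$, then $J(\pi_b)-J(\widehat\pi)\lesssim\sqrt{\ell/(1-\gamma)}$.
\end{corollary}

The first branch recovers the statistical rate of \cite[Theorem~1]{zhu2023}, up to the factor $n$ inside the logarithm. The second improves its worst case, where $\|d_\pi/\mu\|$ is of order $\sqrt M$, by a factor $\sqrt{1-\gamma}$. The baseline bound improves the one stated in \cite[Theorem~4.2]{zhou2023} by the same factor.

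\subsection{An Application to Learning with Only the Optimal Value Function}

Now drop Assumption~\ref{ass:real}. Let $\cQ$ be finite, let $\pi_q$ be a greedy policy for $q$, and take $\Pi=\{\pi_q:q\in\cQ\}$ and $\Omega=\{1\}$. Find the smallest tolerance $\eQ\ge0$ for which some $q$ belongs to $\cQ_n(\pi_q)$, and let $\widehat q$ be such a function. Let $\pi^\star$ be a policy that is optimal at every state, with value function $q^\star$.

\begin{theorem}\label{thm:star}
Suppose every policy is $C$-pushforward covered, and let $\epsilon_\infty=\min_{q\in\cQ}\|q-q^\star\|_\infty$. With probability at least $1-\delta$,
\[
J(\pi^\star)-J(\pi_{\widehat q})\lesssim\sqrt{\frac{C\log(n|\cQ|/\delta)}{(1-\gamma)^3\,n}}+\frac{\sqrt C\,\epsilon_\infty}{(1-\gamma)^2}.
\]
\end{theorem}

The hypotheses are implied by those of the main theorem of \cite{xie2021batch}, and the approximation term has the same order as there. The number of samples needed to make the first term $\epsilon$ falls from $\widetilde O(C^2(1-\gamma)^{-8}\epsilon^{-4}\log|\cQ|)$ to $\widetilde O(C(1-\gamma)^{-3}\epsilon^{-2}\log|\cQ|)$.

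\section{Minimax Lower Bounds}

A learner is any possibly randomized map from the data to a stationary policy. It may know $\mu$, $d_0$ and $r$.

\begin{theorem}\label{thm:lower}
Let $\gamma\in[1/2,1)$, $C\ge14$ and $n\ge1$. In each case below there is a family of MDPs in which every policy is $C$-pushforward covered, and every learner suffers the stated regret on some member. The MDPs have two actions, a fixed initial state and rewards in $[0,1-\gamma]$.
\begin{enumerate}
\item[(i)] For any integer $m\ge1$, there are classes with $|\Pi|=2^m$ and $|\cQ|\le4^m$ such that, in each MDP, $\pi^\star\in\Pi$ and $q^\pi\in\cQ$ for all $\pi\in\Pi$. The regret satisfies
\[
\E[J(\pi^\star)-J(\widehat\pi)]\gtrsim\min\bigg\{1,\sqrt{\frac{Cm}{(1-\gamma)n}}\bigg\}.
\]
\item[(ii)] There is a class with $|\cQ|=2$ that contains $q^\star$ in each MDP. The regret satisfies
\[
\E[J(\pi^\star)-J(\widehat\pi)]\gtrsim\min\bigg\{1,\sqrt{\frac{C}{(1-\gamma)^3n}}\bigg\}.
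\]
\end{enumerate}
\end{theorem}

Part (i) matches Corollary~\ref{cor:push} in $C$, $\gamma$, $n$ and $\log\Vol$, apart from the additive term $\log(n/\delta)$. Part (ii) matches Theorem~\ref{thm:star} apart from its logarithmic factor. Both families satisfy the assumption of \cite{xie2021batch} with $C_{\cA}=2$ and $C_{\mathcal S}=C/2$.

\section{Conclusion}

Threshold weights generated by the value class give $n^{-1/2}$ regret under realizability and partial coverage. Under pushforward coverage, the dependence on the coverage coefficient and the horizon is optimal. Several limitations remain. Like BVFT, the algorithm enumerates pairs of candidates, so it is computationally efficient only for small classes, as in model selection. The analysis assumes independent transitions. Finally, we have not shown that the factor $\log|\cQ|$ in Theorem~\ref{thm:star} must multiply the full $(1-\gamma)^{-3}$.

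\begin{thebibliography}{99}\small
\bibitem{azar2013} M.~G. Azar, R.~Munos and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{chen2022} J.~Chen and N.~Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. \emph{UAI}, 2022.
\bibitem{foster2022} D.~J. Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{jia2024} Z.~Jia, A.~Rakhlin, A.~Sekhari and C.-Y. Wei. Offline reinforcement learning: role of state aggregation and trajectory data. \emph{COLT}, 2024. arXiv:2403.17091.
\bibitem{jiang2020} N.~Jiang and J.~Huang. Minimax value interval for off-policy evaluation and policy optimization. \emph{NeurIPS}, 2020.
\bibitem{li2024} G.~Li, L.~Shi, Y.~Chen, Y.~Chi and Y.~Wei. Settling the sample complexity of model-based offline reinforcement learning. \emph{Annals of Statistics}, 52, 2024.
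\bibitem{liang2015} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{liu2026} H.~Liu, B.~Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
\bibitem{liu2025} P.~Liu, L.~Zhao, S.~Agarwal, J.~Liu, A.~Huang, P.~Amortila and N.~Jiang. Model selection for off-policy evaluation: new algorithms and experimental protocol. arXiv:2502.08021, 2025.
\bibitem{rwd} T.~Robertson, F.~T. Wright and R.~L. Dykstra. \emph{Order Restricted Statistical Inference}. Wiley, 1988.
\bibitem{tvr} J.~N. Tsitsiklis and B.~Van Roy. Feature-based methods for large scale dynamic programming. \emph{Machine Learning}, 22, 1996.
\bibitem{vdl2026cal} L.~van der Laan and N.~Kallus. Bellman calibration for marginalized importance weighting in offline reinforcement learning. arXiv:2608.24858, 2026.
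\bibitem{vdl2026tour} L.~van der Laan, V.~Syrgkanis and N.~Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748, 2026.
\bibitem{xie2021bellman} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem{xie2021batch} T.~Xie and N.~Jiang. Batch value-function approximation with only realizability. \emph{ICML}, 2021. arXiv:2008.04990.
\bibitem{zanette2022} A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. \emph{NeurIPS}, 2022.
\bibitem{zhan2022} W.~Zhan, B.~Huang, A.~Huang, N.~Jiang and J.~D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. \emph{COLT}, 2022.
\bibitem{zhou2023} W.~Zhou. Bi-level offline policy optimization with limited exploration. \emph{NeurIPS}, 2023. arXiv:2310.06268.
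\bibitem{zhu2023} H.~Zhu, P.~Rashidinejad and J.~Jiao. Importance weighted actor-critic for optimal conservative offline reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2301.12714.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:witness}}

The score $S$ takes finitely many values. Let $t_1<\dots<t_k$ be those with $\beta(S=t_j)>0$, and put $t_0=-\infty$. Define
\[
B_j=\{t_{j-1}<S\le t_j\},\qquad b_j=\beta(B_j)>0,\qquad B_\infty=\{S>t_k\}.
\]
On $B_j$ we have $S\le t_j$ everywhere and $S=t_j$ $\beta$-almost everywhere. Also $\beta(B_\infty)=0$. If $\beta=0$, then $k=0$ and the sums below are empty.

For a probability measure $\zeta$, put $y_j=\zeta(B_j)/b_j$. Let $h=\iso(y)$ be the isotonic regression of $y$ with weights $b_j$; its properties (I1)--(I3) are recalled in Appendix~\ref{app:tools}. Define
\[
\mathsf I\zeta=\sum_{j=1}^kh_j\,\beta|_{B_j}+\zeta|_{B_\infty}.
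\]
By (I1), $h\ge0$ and $\sum_jb_jh_j=\sum_jb_jy_j$, so $\mathsf I\zeta$ is a probability measure.

\textbf{The map $\mathsf I$ does not decrease the mean of $S$.} By (I2), applied to the nondecreasing vector $(t_j)$,
\begin{equation}\label{eq:up}
(\mathsf I\zeta)(S)=\sum_jb_jh_jt_j+\zeta(S\one_{B_\infty})\ge\sum_j\zeta(B_j)\,t_j+\zeta(S\one_{B_\infty})\ge\zeta(S).
\end{equation}

\textbf{The map $\mathsf I$ is nonexpansive.} Let $y',h'$ correspond to a second measure $\zeta'$. By (I3), $\iso(y\vee y')\ge h\vee h'$. Since $\iso$ preserves weighted sums,
\[
\sum_jb_j(h_j-h_j')^+\le\sum_jb_j\big(\iso(y\vee y')_j-h_j'\big)=\sum_jb_j(y_j-y_j')^+ .
\]
Adding the symmetric inequality gives $\sum_jb_j|h_j-h'_j|\le\sum_j|\zeta(B_j)-\zeta'(B_j)|$. Hence $\mathsf I$ does not increase total variation distance.

\textbf{The fixed point.} It follows that $d\mapsto\mathsf I[(1-\gamma)\nu+\gamma dP^\pi]$ is a $\gamma$-contraction on probability measures. Let $d$ be its fixed point, let $\zeta=(1-\gamma)\nu+\gamma dP^\pi$, and let $h$ be the vector associated with $\zeta$. Form $\phi$ by merging the sets $B_j$ on which $h_j$ takes the same value, and keep $B_\infty$ as a separate cell if it is nonempty. Since $h$ is nondecreasing, $\phi\in\Phi$.

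By (I1), $\mathsf I\zeta=\Agg_\phi\zeta$. So $d$ solves \eqref{eq:agg}, and $d=d_\phi$ by uniqueness. The ratio $h_\phi$ equals $h_j$ on $B_j$ and $+\infty$ on $B_\infty$, so it is a nondecreasing function of $S$. Finally, \eqref{eq:up} gives
\[
d(S)\ge\zeta(S)=(1-\gamma)\nu(S)+\gamma\,d(P^\pi S).
\]
This is the claimed inequality. \qed

\section{Proof of Lemma~\ref{lem:conf}}

\subsection{A uniform deviation bound}

The following is a standard offset symmetrization argument; compare \cite{liang2015}.

\begin{lemma}\label{lem:dev}
Let $\mathcal F$ be a class of $[-1,1]$-valued functions. Suppose that on any $2n$ points it has a sup-norm cover of radius $b/n$ by at most $N$ of its members. Put $u=(\log(4nN/\delta)+12b)/n$. With probability at least $1-\delta$, for all $f\in\mathcal F$,
\[
|(\PP_n-\PP)f|\lesssim\|f\|\sqrt u+u,\qquad\|f\|^2\le3\|f\|_n^2+6u,\qquad\|f\|_n^2\le3\|f\|^2+6u.
\]
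\end{lemma}

\begin{proof}
Let $\mathcal G$ consist of the functions $\pm\lambda f$ and $\pm\lambda f^2$ with $f\in\mathcal F$ and $\lambda\in\{1/n,2/n,\dots,1\}$. On any $2n$ points it has a cover of radius $2b/n$ and size at most $4nN$. Put
\[
W=n\sup_{g\in\mathcal G}\big\{(\PP_n-\PP)g-\PP_ng^2-\PP g^2\big\}.
\]
Let $(\bar z_i)$ be an independent copy of the sample and $(\varsigma_i)$ independent uniform signs. By Jensen's inequality and symmetry,
\[
\E \exp(W)\le\E\sup_{g\in\mathcal G}\exp\sum_{i=1}^n\Big\{\varsigma_i\big(g(z_i)-g(\bar z_i)\big)-g(z_i)^2-g(\bar z_i)^2\Big\}.
\]
Condition on both samples. Passing to the cover changes the sum by at most $12b$. For a fixed $g$, the expectation over the signs is at most $1$, because $\cosh(y-y')\le\exp((y-y')^2/2)\le\exp(y^2+y'^2)$. So $\E\exp(W)\le4nN\exp(12b)$, and by Markov's inequality $W\le nu$ with probability at least $1-\delta$.

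On this event, for all $f$ and all $\lambda$ in the grid,
\[
\max\big\{|(\PP_n-\PP)f|,\ |(\PP_n-\PP)f^2|\big\}\le\lambda v+u/\lambda,\qquad v=\|f\|^2+\|f\|_n^2,
\]
where we used $f^4\le f^2$. A grid point $\lambda\in[1/3,1/2]$ gives the two norm comparisons. Since $\sqrt{u/v}\ge1/n$, there is a grid point within a factor $2$ of $\min\{1,\sqrt{u/v}\}$. It gives $|(\PP_n-\PP)f|\lesssim\sqrt{uv}+u$, and $v\le4\|f\|^2+6u$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conf}}

We have $|\tau|\le4$ for all $\tau\in\Omega_q$. Let $\mathcal F$ consist of the functions $\tau/8$ and $\tau e_{q,\pi}/8$ with $q\in\cQ$, $\pi\in\Pi$ and $\tau\in\Omega_q$.

Fix $2n$ transitions. Put two tuples $(q,q',\pi,\omega)$ in the same group if they have
\begin{itemize}
\item the same values of $[q]$, $[q']$ and $[\omega]$ at all pairs $x_i$ and $(s_i',a)$, and
\item the same values of $\lceil n|\cA|\,\pi(a|s_i')\rceil$ for all $i$ and $a$.
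\end{itemize}
There are at most $\Vol^2$ groups. For finite classes this is immediate. Otherwise, the rounded values of each of the four functions are determined by at most $4n^2|\cA|^2$ threshold comparisons, and Sauer's lemma (Appendix~\ref{app:tools}) applies.

Within a group, the numbers $q(x_i)$, $\omega(x_i)$ and $q(s_i',\pi)$ vary by at most $2/n$. For fixed $\sigma$ and $\kappa$, the scores $S(x_i)$ do not vary at all, so the thresholds produce at most $2n+1$ indicator patterns. Hence $\mathcal F$ satisfies the hypothesis of Lemma~\ref{lem:dev} with an absolute constant $b$ and $N=4(2n+1)|\mathsf K|\Vol^2$. Then $u\lesssim\ell$. Let $\cE$ be the event of that lemma; it does not involve $\eQ$.

Write $e=e_{q,\pi}$ and recall that $\PP[\tau e]=\mu(\tau\Delta_{q,\pi})$. For (a), on $\cE$,
\[
|\PP_n[\tau e]|\lesssim\sqrt{\eQ}\,\|\tau\|+\|\tau e\|\sqrt\ell+\ell
\lesssim\sqrt{\eQ}\,(\|\tau\|_n+\sqrt\ell)+\|\tau e\|_n\sqrt\ell+\ell .
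\]
This is \eqref{eq:conf} once $c_0$ is large enough. For (b), write $|\PP[\tau e]|\le|\PP_n[\tau e]|+|(\PP_n-\PP)[\tau e]|$. Bound the first term by \eqref{eq:conf} and the second by Lemma~\ref{lem:dev}. Then use $\|f\|_n\lesssim\|f\|+\sqrt\ell$ for $f=\tau$ and $f=\tau e$. \qed

\section{Proof of Theorem~\ref{thm:main}}

\subsection{A Bellman inequality for the second moment}

The next lemma is a form of the total-variance argument \cite{azar2013} that holds for an arbitrary candidate $q$.

\begin{lemma}\label{lem:var}
Let $q:\cX\to[0,1]$, and let $\pi,\pi_0$ be policies with $q(\cdot,\pi)\le q(\cdot,\pi_0)$. Then $v(x)=\E[e_{q,\pi_0}^2\mid x]$ satisfies
\[
v\le F(q)-\gamma P^\pi F(q)+F'(q)\,\Delta_{q,\pi_0}.
\]
\end{lemma}

\begin{proof}
Write $e=e_{q,\pi_0}$ and $y=q(s',\pi_0)$. Since $F$ is quadratic,
\[
F(q(x))+F'(q(x))\,e-e^2=F(r+\gamma y)=F(\gamma y)+r(3-2\gamma y-r)\ge F(\gamma y)\ge\gamma F(y).
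\]
The two inequalities use $r,y\in[0,1]$, the concavity of $F$, and $F(0)=0$. As $F$ is increasing and concave on $[0,1]$,
\[
F(y)\ge F(q(s',\pi))\ge\sum_a\pi(a|s')F(q(s',a)).
\]
Combine the two displays and take conditional expectations given $x$.
\end{proof}

\subsection{The error of a surviving candidate}

We state the next lemma in enough generality to cover Theorem~\ref{thm:star} as well.

\begin{lemma}\label{lem:error}
On $\cE$ the following holds for all choices of the objects named. Let $\pi_0\in\Pi$, $q\in\cQ_n(\pi_0)$, $q'\in\cQ$ and $\sigma\in\{\pm1\}$. Put $g=\sigma(q'-q)$ and $\Delta=\Delta_{q,\pi_0}$. Let $\pi$ be any policy with $q(\cdot,\pi)\le q(\cdot,\pi_0)$, and suppose that
\[
g-\gamma P^\pi g\le\sigma\Delta+\xi\qquad\text{for a bounded function $\xi\ge0$ with }\|\xi\|^2\le\eQ .
\]
Then for every probability measure $\nu$ on $\cX$, every $\omega\in\Omega$ and every $M\ge1$,
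\[
(1-\gamma)\nu(g)\lesssim\min\big\{\Lambda,\sqrt{(1-\gamma)M}\big\}\sqrt\ell+M\ell+\sqrt{M\eQ}+\sup_{\phi\in\Phi}(d_\phi-\rho_\phi)(|\Delta|+\xi),
\]
where $d_\phi$, $\rho_\phi$ and $\Lambda$ are formed from $(\pi,\nu,\omega,M)$.
\end{lemma}

\begin{proof}
Since $g\le1$, we may assume $M\ell\le1$. Fix $\kappa\in\mathsf K$. Put $G=g-\kappa F(q)$ and $w=\sigma+\kappa F'(q)$, so that $|w|\le4$. The score $S$ in \eqref{eq:score} satisfies $|S-G|\le4/n$. Take $\phi$ from Lemma~\ref{lem:witness}, and write $d,\rho,h$ for $d_\phi,\rho_\phi,h_\phi$. Since $0\le F(q)\le2$, that lemma gives
\[
(1-\gamma)\nu(g)\le2\kappa(1-\gamma)+8/n+d(G-\gamma P^\pi G).
\]
By the hypothesis and Lemma~\ref{lem:var}, $G-\gamma P^\pi G\le w\Delta-\kappa v+\xi$. Splitting $d=\rho+(d-\rho)$ and using $v\ge0$, we get
\begin{equation}\label{eq:split}
(1-\gamma)\nu(g)\le2\kappa(1-\gamma)+\frac8n+\rho(\xi)+\rho(w\Delta)-\kappa\rho(v)+4(d-\rho)(|\Delta|+\xi).
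\end{equation}
Note that $8/n\lesssim M\ell$.

\textbf{Bounding $\rho(\xi)$.} We have $\rho(\cX)\le1$ and $\rho\le M\mu$. Thus $\rho(\xi)\le\sqrt{\rho(\xi^2)}\le\sqrt{M\eQ}$.

\textbf{Bounding $\rho(w\Delta)$.} Let $\omega_u=\omega\one\{h>u\}$, so that $\rho(f)=\int_0^M\mu(\omega_uf)\,du$ for bounded $f$. The ratio $h$ is a nondecreasing function of $S$, which takes finitely many values. So each set $\{h>u\}$ has the form $\{S>t\}$, and $\omega_uw\in\Omega_q$. Apply Lemma~\ref{lem:conf}(b) to these weights and integrate over $u$:
\[
\rho(w\Delta)\lesssim\sqrt\ell\int_0^M\sqrt{\mu(\omega_u^2v)}\,du+M\ell+\sqrt{\eQ}\,(\Lambda+M\sqrt\ell).
\]
The last term is at most $2\sqrt{M\eQ}$, because $\Lambda\le\sqrt M$ and $M\ell\le1$. The integral is at most $2\Lambda$, because $v\le4$. It is also at most $\sqrt{M\rho(v)}$, by Cauchy--Schwarz and $\omega_u^2\le\omega_u$. So, for an absolute constant $c$,
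\begin{equation}\label{eq:on}
\rho(w\Delta)\le c\Big(\min\big\{\Lambda,\sqrt{M\rho(v)}\big\}\sqrt\ell+M\ell+\sqrt{M\eQ}\Big).
\end{equation}

\textbf{Choosing $\kappa$.} With $\kappa=0$, \eqref{eq:split} and \eqref{eq:on} give the claim with the branch $\Lambda$. For $\kappa>0$,
\[
c\sqrt{M\ell\,\rho(v)}-\kappa\rho(v)\le\frac{c^2M\ell}{4\kappa}.
\]
The number $\min\{1,\sqrt{M\ell/(1-\gamma)}\}$ lies in $[1/n,1]$, so some $\kappa\in\mathsf K$ is within a factor $2$ of it. For this $\kappa$,
\[
\kappa(1-\gamma)+M\ell/\kappa\lesssim\sqrt{(1-\gamma)M\ell}+M\ell,
\]
which gives the other branch. The two values of $\kappa$ may produce different partitions, and the suprema over $\Phi$ cover both.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Work on $\cE$. For every $\pi\in\Pi$, Lemma~\ref{lem:conf}(a) gives $\widetilde q^\pi\in\cQ_n(\pi)$, and \eqref{eq:eval} gives
\[
|J(\pi)-\nu_\pi(\widetilde q^\pi)|\le\frac{\sqrt{\eQ}}{1-\gamma}.
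\]
Therefore $J(\widehat\pi)+\sqrt{\eQ}/(1-\gamma)\ge\underline J(\widehat\pi)\ge\underline J(\pi)-1/n$, and
\[
J(\pi)-J(\widehat\pi)\le\sup_{q\in\cQ_n(\pi)}\nu_\pi(\widetilde q^\pi-q)+\frac{2\sqrt{\eQ}}{1-\gamma}+\frac1n .
\]
For $q\in\cQ_n(\pi)$, the function $g=\widetilde q^\pi-q$ satisfies $g-\gamma P^\pi g=\Delta_{q,\pi}-\Delta_{\widetilde q^\pi,\pi}$. Apply Lemma~\ref{lem:error} with $\pi_0=\pi$, $q'=\widetilde q^\pi$, $\sigma=1$, $\xi=|\Delta_{\widetilde q^\pi,\pi}|$ and $\nu=\nu_\pi$. Both $q$ and $\widetilde q^\pi$ lie in $\cQ_n(\pi)$, so the last term in that lemma is at most $2\epsilon_{\rm off}$. \qed

\section{Proofs of Corollaries~\ref{cor:agg}, \ref{cor:push} and~\ref{cor:weight}}

Suppose $\eQ=\epsilon_{\rm off}=0$, and put $y=M\ell/(1-\gamma)$. Theorem~\ref{thm:main} bounds the regret by a constant times $\sqrt y+y$. The regret is also at most $1$. Hence
\begin{equation}\label{eq:clean}
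J(\pi)-J(\widehat\pi)\lesssim\sqrt{M\ell/(1-\gamma)}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:agg}]
If $\bar C_\infty<\infty$, take $M=\bar C_\infty\ge1$. Then $\rho_\phi=d_\phi$ for all $\phi\in\Phi$, and \eqref{eq:clean} applies.

For the second bound we may assume $\bar C_2\sqrt\ell\le1$. Take $M=\bar C_2/\sqrt\ell$. Since $\bar C_2\ge1$, we have $1\le M\le1/\ell\le2n$. The uncovered mass is $\mu((h_\phi-M)^+)\le\bar C_2^2/(4M)$, so $M\ell+\epsilon_{\rm off}\lesssim\bar C_2\sqrt\ell$. By Cauchy--Schwarz,
\[
\int_0^M\sqrt{\mu(h_\phi>u)}\,du\le1+\Big(\int_1^Mu\,\mu(h_\phi>u)\,du\Big)^{1/2}\sqrt{\log M}\le1+\bar C_2\sqrt{\log M}.
\]
Thus $\Lambda\lesssim\bar C_2\sqrt{\log n}$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:push}]
Take $\omega=1$ and any initial measure $\nu\le C\mu$. The set of probability measures $d\le C\mu$ is nonempty and closed in total variation. By Definition~\ref{def:push}, it is preserved by $d\mapsto(1-\gamma)\nu+\gamma dP^\pi$. It is also preserved by $\Agg_\phi$, which is linear, positive and fixes $\mu$. So it contains the fixed point:
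\begin{equation}\label{eq:push}
\nu\le C\mu\quad\Longrightarrow\quad d_\phi\le C\mu\ \text{ for every }\phi .
\end{equation}
With $\nu=\nu_\pi$ we get $\bar C_\infty\le C$, and Corollary~\ref{cor:agg} applies. The same argument without $\Agg_\phi$ shows that $d_\pi\le C\mu$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weight}]
Every $\Agg_\phi$ fixes $\omega\mu$, and hence fixes $d_\pi$. So $d_\pi$ solves \eqref{eq:agg}, which gives $d_\phi=\rho_\phi=d_\pi$ and $\Lambda=M\|\omega\|=\|d_\pi/\mu\|$. Now apply Theorem~\ref{thm:main} and \eqref{eq:clean}. For $\pi_b$, take $\omega=1$ and $M=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:star}}

Work on $\cE$, and note that $\Vol\le|\cQ|^2$. Let $q'\in\cQ$ attain $\epsilon_\infty$. The Bellman optimality operator is a sup-norm contraction, so $|\Delta_{q',\pi_{q'}}|\le2\epsilon_\infty$. By Lemma~\ref{lem:conf}(a), the tolerance selected by the algorithm is at most $4\epsilon_\infty^2$. Write $q=\widehat q$, $\pi_0=\pi_q$ and $\Delta=\Delta_{q,\pi_0}$. The confidence sets grow with the tolerance, so $q\in\cQ_n(\pi_0)$ for $\eQ=4\epsilon_\infty^2$.

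Put $U(s)=\max_aq^\star(s,a)-\max_aq(s,a)$. Then $\Delta=q^\star-q-\gamma PU$ and
\[
(q^\star-q)(s,\pi_0)\le U(s)\le(q^\star-q)(s,\pi^\star).
\]
It follows that $(I-\gamma P^{\pi^\star})(q^\star-q)\le\Delta$ and $(I-\gamma P^{\pi_0})(q-q^\star)\le-\Delta$. Replacing $q^\star$ by $q'$ changes each left side by at most $2\epsilon_\infty$. Since $\pi_0$ is greedy for $q$, the hypotheses of Lemma~\ref{lem:error} hold with $\xi=2\epsilon_\infty$, both for $(\sigma,\pi)=(1,\pi^\star)$ and for $(\sigma,\pi)=(-1,\pi_0)$.

Let $\chi$ be the state marginal of $d_{\pi_0}$. Since $d_{\pi_0}\le C\mu$, every policy $\pi$ satisfies
\[
\chi\times\pi=(1-\gamma)\nu_\pi+\gamma d_{\pi_0}P^\pi\le C\mu .
\]
The performance difference identity and $q(\cdot,\pi^\star)\le q(\cdot,\pi_0)$ give
\begin{align*}
(1-\gamma)\big(J(\pi^\star)-J(\pi_0)\big)&=\chi\big(q^\star(\cdot,\pi^\star)-q^\star(\cdot,\pi_0)\big)\\
&\le(\chi\times\pi^\star)(q'-q)+(\chi\times\pi_0)(q-q')+2\epsilon_\infty .
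\end{align*}
Apply Lemma~\ref{lem:error} to the first two terms, with $\omega=1$, $M=C$, and $\nu=\chi\times\pi^\star$ or $\nu=\chi\times\pi_0$. The lemma holds for all $\nu$ at once, so it does not matter that $\chi$ depends on the data. The off-support terms vanish by \eqref{eq:push}. We obtain
\[
J(\pi^\star)-J(\pi_0)\lesssim\sqrt{\frac{C\ell}{(1-\gamma)^3}}+\frac{C\ell}{(1-\gamma)^2}+\frac{\sqrt C\,\epsilon_\infty}{(1-\gamma)^2}.
\]
If the first term is at most $1$, it dominates the second. Otherwise the theorem is trivial. \qed

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Common construction}

Put $p=1-\gamma$ and $k=\gamma/(1+\gamma)$, so that $\gamma k\ge1/6$. The actions are $a\in\{\pm1\}$, and $\mu$ picks them uniformly at every state. There is an initial state $s^0$, and there are absorbing states $\top$ and $\bot$ with rewards $p$ and $0$. Every other state, including $s^0$, has reward $p/2$.

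For $|b|\le1/2$ and a distribution $\lambda$ on states, a \emph{$(b,\lambda)$-move} goes to $\top$ with probability $p(1+b)/2$, to $\bot$ with probability $p(1-b)/2$, and to a draw from $\lambda$ with probability $\gamma$. Let $W(s)=2q^\pi(s,\pi)-1$. A pair $x$ that makes this move satisfies
\begin{equation}\label{eq:move}
2q^\pi(x)-1=\gamma pb+\gamma^2\lambda(W).
\end{equation}
Note that $\gamma p/(1-\gamma^2)=k$. Bounding the Kullback--Leibler (KL) divergence by the $\chi^2$ divergence shows that, for $\lambda$ supported away from $\top$ and $\bot$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big((b,\lambda)\text{-move}\ \big\|\ (b',\lambda)\text{-move}\big)\le\frac{p(b-b')^2}{1-b'^2}\le\tfrac43\,p(b-b')^2 .
\end{equation}

\subsection{Proof of part (i)}

Add states $1,\dots,m$. Let $\theta\in\{\pm1\}^m$ and $\eta=\min\{\frac12,\frac15\sqrt{Cm/(pn)}\}$. Let $\lambda$ be uniform on the added states. From $s^0$ the next state is drawn from $\lambda$, and the pair $(j,a)$ makes an $(\eta\theta_ja,\lambda)$-move.

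The data give mass $2/C$ to each of $s^0$ and $\top$, mass $2/(Cm)$ to each $j$, and the rest to $\bot$. Then $d_0$ and all $P(\cdot|x)$ are at most $C/2$ times the state marginal of $\mu$. So every policy is $C$-pushforward covered. Let $\Pi$ consist of the $2^m$ deterministic policies that play $+1$ at $s^0,\top,\bot$. Let $\cQ$ consist of their value functions under all $\theta$, so that $|\cQ|\le4^m$.

Averaging \eqref{eq:move} gives $\lambda(W)=k\eta\big(1-\frac2m\sum_j\pi(-\theta_j|j)\big)$, and $W(s^0)=\gamma\lambda(W)$. Therefore
\begin{equation}\label{eq:regret}
J(\pi^\star)-J(\pi)=\gamma k\eta\cdot\frac1m\sum_{j=1}^m\pi(-\theta_j|j).
\end{equation}
If two parameters differ in one coordinate, then by \eqref{eq:kl} the KL divergence between the laws of the data is at most
\[
n\cdot\frac2{Cm}\cdot\frac{16}3\,p\eta^2\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. So for uniformly random $\theta$ we have $\E\,\widehat\pi(-\theta_j|j)\ge1/4$ for each $j$. By \eqref{eq:regret}, the average regret is at least $\eta/24$. \qed

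\subsection{Proof of part (ii)}

As in \cite{foster2022}, we hide a random subset of states that the value class cannot identify. Here the remaining states mask the action gap on that subset.

\textbf{The family.} Add states $y_{+1},y_{-1}$ and $1,\dots,2N$, where $N=4(2n+1)^2$. The parameters are a sign $\theta$ and a set $T\subset\{1,\dots,2N\}$ of size $N$, with complement $T^c$. Put
\[
\eta=\min\Big\{\frac1{14},\ \frac1{160}\sqrt{\frac C{p^3n}}\Big\},\qquad b_a=\eta+\frac{2p\eta\theta a}{\gamma k}\quad(a=\pm1).
\]
Then $|b_a|\le7\eta\le1/2$. Let $\lambda_T$ be uniform on $T$. The transitions are as follows.
\begin{itemize}
\item From $s^0$, the next state is drawn from $\lambda_T$.
\item For $s\in T$, the pair $(s,a)$ makes an $(\eta\theta a,\lambda_T)$-move.
\item For $s\in T^c$, the pair $(s,a)$ makes a $(-\eta\theta a,\delta_{y_a})$-move, where $\delta_y$ is the point mass at $y$.
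\item At $y_a$, both actions make a $(b_a,\delta_{y_a})$-move.
\end{itemize}
The data give mass $2/C$ to each of $s^0,y_{+1},y_{-1},\top$, mass $2/(CN)$ to each of $1,\dots,2N$, and the remaining $1-12/C\ge2/C$ to $\bot$. As before, every policy is $C$-pushforward covered.

\textbf{Realizability.} The optimal action on $T$ is $\theta$. By \eqref{eq:move}, an optimal policy has $W=k\eta$ on $T$, $W(s^0)=\gamma k\eta$, and $W(y_a)=kb_a$. The quantity $2q^\star(s,a)-1$ equals
\[
\gamma p\eta\theta a+\gamma^2k\eta\quad\text{for }s\in T,\qquad
-\gamma p\eta\theta a+\gamma^2kb_a\quad\text{for }s\in T^c .
\]
These two numbers are equal by the choice of $b_a$. So $q^\star$ depends on $\theta$ but not on $T$, and a class of size two contains it.

\textbf{Reduction to testing.} As in \eqref{eq:regret}, the regret of $\pi$ is $\gamma k\eta\,\E_{\tilde s\sim\lambda_T}\pi(-\theta|\tilde s)$. Draw $\theta$ and $T$ uniformly. Given them, draw the dataset $\mathcal D$ and an independent state $\tilde s\sim\lambda_T$. An action drawn from $\widehat\pi(\cdot|\tilde s)$ is a guess of $\theta$ based on $(\mathcal D,\tilde s)$. It suffices to show that the laws of $(\mathcal D,\tilde s)$ given $\theta=+1$ and given $\theta=-1$ are within total variation distance $1/2$. The guess is then wrong with probability at least $1/4$, and the average regret is at least $\eta/24$.

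\textbf{Erasing the labels.} The pair $(\mathcal D,\tilde s)$ contains at most $2n+1$ occurrences of states in $\{1,\dots,2N\}$. Generate it in two stages. First draw everything except the labels of these occurrences, recording only whether each lies in $T$ or in $T^c$. The law of this stage does not depend on $T$. Then draw each label independently and uniformly from the recorded set.

Drawing the labels without replacement instead changes the law by at most $(2n+1)^2/(2N)=1/8$ in total variation. After this change, and after averaging over $T$, symmetry shows that the labels form a uniformly random sequence of distinct elements of $\{1,\dots,2N\}$, whatever memberships were recorded. So the modified pair can be generated, without knowing $\theta$, from the \emph{erased} dataset in which all of $1,\dots,2N$ are replaced by one symbol $*$.

In the erased dataset, a transition from $(*,a)$ goes to $*$ and to $y_a$ with probability $\gamma/2$ each, and to $\top$ and to $\bot$ with probability $p/2$ each. This law does not depend on $\theta$. Only the transitions from $y_{\pm1}$ do, and flipping $\theta$ changes $b_a$ by at most $24p\eta$. By \eqref{eq:kl}, the KL divergence between the two erased datasets is at most
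\[
n\cdot\frac4C\cdot\frac43\,p\,(24p\eta)^2=\frac{3072\,np^3\eta^2}{C}\le\frac18 .
\]
Their total variation distance is thus at most $1/4$. The distance between the two original laws is at most $1/8+1/4+1/8=1/2$. \qed

\section{Additional Related Works}\label{app:related}

\textbf{Learning from realizability.} Pairwise comparison of candidates and the aggregated model are due to Xie and Jiang \cite{xie2021batch}. Jia et al.\ \cite{jia2024} defined aggregated concentrability and proved lower and upper bounds for finite-horizon policy evaluation in terms of it. Their upper bound adapts BVFT. Their partitions differ from our interval partitions, and we do not claim that either coefficient bounds the other for a fixed class. Liu, Snyder and Wei \cite{liu2026} show that $q^\star$-realizability and ordinary single-policy concentrability are insufficient even with Bellman completeness. Their positive results use completeness, weight realizability or low Bellman rank.

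\textbf{Tournaments and calibration.} LSTD-Tournament \cite{liu2025} and pairwise Bellman validation \cite{vdl2026tour} use candidates, or their differences, as weights for policy evaluation. They avoid the slow rate of BVFT, but need a conditioning or coercivity assumption, or estimated density ratios. Pushforward coverage does not imply coercivity. In a two-state example of the type in \cite{tvr}, let both states move to the second, let $\mu$ be uniform, and let $\gamma=5/6$. Then $C=2$, but the error $g=(1/2,1)$ has $\mu(g\,(g-\gamma Pg))=0$.

Van der Laan and Kallus \cite{vdl2026cal} combine isotonic regression with the adjoint Bellman equation to calibrate a fitted occupancy ratio. The fixed point in Lemma~\ref{lem:witness} is of the same kind. We order the space by a value error instead of a ratio estimate, and we never estimate the fixed point. It enters only in the analysis, through inequality \eqref{eq:up}.

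\textbf{Conservative value estimation.} Pessimism at the initial state, and the split of regret into on-support and off-support parts, follow \cite{xie2021bellman}. Weighted average Bellman errors are used for pessimistic evaluation in \cite{jiang2020,zanette2022,zhu2023,zhou2023}, and constraints normalized by the size of the weight appear in \cite{zanette2022}. For tabular offline RL, the optimal horizon dependence was obtained in \cite{li2024}. Corollary~\ref{cor:push} has the same dependence with a general realizable class.

\section{Statistical Learning Tools}\label{app:tools}

\textbf{Isotonic regression.} Given weights $b_1,\dots,b_k>0$ and $y\in\mathbb R^k$, let $h=\iso(y)$ minimize $\sum_jb_j(y_j-h_j)^2$ over nondecreasing vectors. We use three classical facts \cite[Chapter~1]{rwd}.
\begin{itemize}
\item[(I1)] On each level set $L$ of $h$, its value is $\sum_{j\in L}b_jy_j/\sum_{j\in L}b_j$.
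\item[(I2)] For every nondecreasing vector $t$, $\sum_jb_j(y_j-h_j)t_j\le0$.
\item[(I3)] If $y\le y'$ coordinatewise, then $\iso(y)\le\iso(y')$.
\end{itemize}

\textbf{Pseudo-dimension.} The pseudo-dimension of a real-valued class $\mathcal F$ is the VC dimension of the indicators $(x,t)\mapsto\one\{f(x)>t\}$, $f\in\mathcal F$. If it equals $D$, Sauer's lemma states that these indicators produce at most $(m+1)^D$ patterns on any $m$ pairs $(x,t)$.

\end{document}
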